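# A Short Proof of the Moment Criterion for Non-Gaussian DAG Selection

Claude

*Autonomous unpublished manuscript*

## 1 Notation

We work in the setting of the manuscript *High Dimensional Non-Gaussian DAG Selection* [1]. Fix an integer $K\ge 3$ and a DAG $\mathcal G=\{V,E\}$, and let

$$Y_v=\sum_{k\in \mathrm{pa}(v)}\beta_{vk}Y_k+\epsilon_v,\qquad v\in V.$$

The errors are independent, with mean zero, positive variance and finite $K$th moments $\mu_v=\mathbb E(\epsilon_v^K)$. The sets $\mathrm{an}(v)$ and $\mathrm{de}(v)$ of ancestors and descendants exclude $v$, and $\mathrm{nd}(v)=V\setminus(\{v\}\cup\mathrm{de}(v))$. Each $Y_v$ is $\epsilon_v$ plus a linear combination of the errors of its ancestors, so $\Sigma=\mathbb E(YY^T)$ is positive definite.

Write $Y_{v.C}=Y_v-\Sigma_{vC}\Sigma_{CC}^{-1}Y_C$ for the regression residual, with $Y_{v.\emptyset}=Y_v$. It is zero if $v\in C$ and has positive variance otherwise. For $i\ne j$ and $i\notin C$, put

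$$\tau_{i.C\to j}=\mathbb E(Y_{i.C}^{K-1}Y_j)\,\mathbb E(Y_{i.C}^2)-\mathbb E(Y_{i.C}^K)\,\mathbb E(Y_{i.C}Y_j).\tag{1}$$

Expanding in the errors makes $\tau_{i.C\to j}$ a rational function of the edge weights and the error moments of orders $2,\dots,K$. We treat these as free coordinates, with the variances positive. *Generically* means outside a set of Lebesgue measure zero.

## 2 Parameter and Test Statistic

The main result is Theorem 1 of [1]. Its second statement is proved there by evaluating $\tau$ at a specially chosen point, using binomial expansions, a split on the parity of $K$, and a cancellation between sums of double factorials. Here it follows from one identity, valid at every point:

$$\frac{\partial^2\tau_{i.C\to j}}{\partial\beta_{ij}\,\partial\mu_i}=-\mathbb E(Y_{j.C}^2).$$

The device of isolating $\mu_i$ appears in Mesters, Ribot, Seigal and Zwiernik [3, Lemma 3.5], the closest earlier argument. Under weaker assumptions on the errors, they treat $C=\emptyset$ with $j$ a source ancestor of $i$, and evaluate the coefficient of $\mu_i$ as a sum over paths. Differentiating also in $\beta_{ij}$ removes the path sum and covers every parent and every adjustment set.

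**Theorem 1.** *In the model of Section 1, let $i\neq j$.*

*(1) If $j\notin\mathrm{pa}(i)$, then $\tau_{i.C\to j}=0$ for some $C\subseteq V\setminus\{i\}$ disjoint from $\mathrm{de}(i)\cup\mathrm{de}(j)$. Moreover, $\tau_{i.C\to j}=0$ whenever $\mathrm{pa}(i)\subseteq C\subseteq\mathrm{nd}(i)$.*

*(2) If $j\in\mathrm{pa}(i)$, then for generic edge weights and error moments, $\tau_{i.C\to j}\ne0$ for all $C\subseteq\mathrm{nd}(i)\setminus\{j\}$.*

*Proof.* Let $C\subseteq\mathrm{nd}(i)$ and write $R=Y_{i.C}$. Taking residuals is linear and $\epsilon_i$ is uncorrelated with $Y_C$, so the structural equation for $Y_i$ gives

$$R=\epsilon_i+\sum_{k\in\mathrm{pa}(i)}\beta_{ik}Y_{k.C}.\tag{2}$$

**Statement (1).** Suppose $Y_j=cR+U$ with $U$ centered and independent of $R$. Then both products in (1) equal $c\,\mathbb E(R^K)\mathbb E(R^2)$, so $\tau_{i.C\to j}=0$.

If $\mathrm{pa}(i)\subseteq C$, then $R=\epsilon_i$ by (2), and $Y_j$ has this form because it is linear in the errors. The choice $C=\mathrm{pa}(i)$ avoids $\mathrm{de}(j)$ unless $j\in\mathrm{an}(i)$. In that case take $C=\{j\}\cup\mathrm{an}(j)$, which avoids $i$, $\mathrm{de}(i)$ and $\mathrm{de}(j)$. Now $Y_C$ and $\epsilon_C$ have the same span, so $R$ involves only errors outside $C$, while $Y_j$ involves only errors in $C$. Thus $Y_j$ has the required form with $c=0$.

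**Statement (2).** The variables $Y_j$ and $Y_{k.C}$, $k\in\mathrm{pa}(i)$, are built from non-descendants of $i$, so they involve neither $\epsilon_i$ nor $\beta_{ij}$. Their coefficients on the errors depend only on edge weights and variances. By (2), $\mu_i$ therefore enters $\mathbb E(R^K)$ with coefficient one. It does not enter the other three expectations in (1), whose integrands have degree less than $K$ in $\epsilon_i$. Hence $\tau_{i.C\to j}$ is affine in $\mu_i$, with slope

$$s=-\mathbb E(RY_j)=-\sum_{k\in\mathrm{pa}(i)}\beta_{ik}\,\mathbb E(Y_{k.C}Y_j).\tag{3}$$

In turn $s$ is affine in $\beta_{ij}$, with slope $-\mathbb E(Y_{j.C}Y_j)=-\mathbb E(Y_{j.C}^2)$. This is nonzero because $j\notin C$.

So, whatever the other parameters are, just one value of $\beta_{ij}$ gives $s=0$, and for every other value just one $\mu_i$ gives $\tau_{i.C\to j}=0$. By Fubini's theorem the zero set of $\tau_{i.C\to j}$ is null, and so is the union of these sets over the finitely many $C$. □

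This completes the proof of the main theorem. The next two sections treat its later published form and its use in the ordering algorithm.

## 3 Fixed Edge Weights

Wang and Drton [2, Theorem 1(ii)] fix the edge weights and error variances, and take only the higher moments to be generic. They assume *parental faithfulness*, which says that $\epsilon_j$ has a nonzero coefficient in $Y_{i.C}$ for the $j$ and $C$ of Statement (2). Their proof, as outlined in their Section 2.3, perturbs Gaussian moments and treats confounded and unconfounded pairs separately. Varying two $K$th moments at once avoids both steps and gives an exact condition.

**Theorem 2.** *In the model of Section 1, fix the edge weights and error variances. Let $C\cup\{j\}\subseteq\mathrm{nd}(i)$, and write $Y_{i.C}=\sum_v a_v\epsilon_v$ and $Y_j=\sum_v b_v\epsilon_v$.*

*(1) If $a_vb_v=0$ for all $v$, then $\tau_{i.C\to j}=0$ for all error distributions.*

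*(2) If $a_vb_v\ne0$ for some $v$, then for any values of the moments of orders $3,\dots,K-1$, the parameter $\tau_{i.C\to j}$ vanishes only on an affine hyperplane of vectors $(\mu_u)_{u\in V}$. In particular, it is nonzero for generic error moments of orders $3,\dots,K$.*

*Proof.* Write $R=Y_{i.C}$ and $\tau=\tau_{i.C\to j}$.

**Statement (1).** Here $R$ and $Y_j$ are independent and centered, so both products in (1) vanish.

**Statement (2).** When (1) is expanded, $\mu_v$ arises only from the monomial $\epsilon_v^K$. Thus $\tau$ is affine in $(\mu_u)_{u\in V}$, with

$$\frac{\partial\tau}{\partial\mu_v}=a_v^{K-1}b_v\,\mathbb E(R^2)-a_v^K\,\mathbb E(RY_j).\tag{4}$$

Since $a_i=1$ and $b_i=0$,

$$\frac{\partial\tau}{\partial\mu_v}-a_v^K\frac{\partial\tau}{\partial\mu_i}=a_v^{K-1}b_v\,\mathbb E(R^2)\ne0,$$

so this affine function is not constant. □

Because $b_j=1$, parental faithfulness is the case $v=j$. Theorems 1 and 2 therefore also contain both parts of [2, Theorem 1].

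## 4 Algorithm Correctness

Let $\hat\tau$ denote (1) computed from sample moments and sample regression coefficients. Algorithm 1 of [1] starts with an empty list $\Omega$, the set $\Psi=V$, and scores $T_i=\infty$. While $|\Psi|>1$, it repeats three steps.

1. Let $\mathcal C$ consist of the subsets of $\Omega$ of size $\min(J,|\Omega|)$ that contain its last entry. In the first round, $\mathcal C=\{\emptyset\}$.
2. For each $i\in\Psi$, replace $T_i$ by the smaller of $T_i$ and $\min_{C\in\mathcal C}\max_{j\in\Psi\setminus\{i\}}|\hat\tau_{i.C\to j}|$.
3. Move a node of least score from $\Psi$ to the end of $\Omega$.

The remaining node is placed last.

The guarantee for this algorithm is Theorem 3 of [1], the quantitative form of its Theorem 2. The induction below is that of [1, 2]. A single telescoping estimate replaces Lemmas 1–4 of [1].

**Theorem 3.** *In the model of Section 1, let $\delta>0$ and assume*

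1. *$\mathcal G$ has maximum in-degree $J\ge1$;*
2. *the moments of $Y$ of degree at most $K$ are bounded in absolute value by $M-\delta$;*
3. *the least eigenvalue of $\Sigma$ is $\lambda$;*
4. *the sample moments of degree at most $K$ are within $\delta$ of the population moments;*
5. *$|\tau_{i.C\to j}|>\gamma$ whenever $j\in\mathrm{pa}(i)$, $C\subseteq\mathrm{nd}(i)\setminus\{j\}$ and $|C|\le J$, where*

$$\gamma\ge K(4\rho)^{K+3}M\delta,\qquad \rho=\sqrt{JM/\lambda}.$$

*Then the algorithm returns a topological ordering of $\mathcal G$.*

*Proof.* **Estimation error.** We have $\rho\ge1$, since $\lambda\le M$. Put $e=J\delta/\lambda=\rho^2\delta/M$. Assumption 5 for any edge and $C=\emptyset$ gives $4\rho^2M\delta\le\gamma<2M^2$, so $e<1/2$.

Let $i\notin C$ and $|C|\le J$. Let $w$ and $\hat w$ be the population and sample coefficients for regressing $Y_i$ on $Y_C$. From $\lambda\|w\|_2^2\le w^T\Sigma_{CC}w\le\Sigma_{ii}\le M$ we get $\|w\|_1\le\rho$. The eigenvalues of $\hat\Sigma_{CC}$ are at least $\lambda-J\delta\ge\lambda/2$, and the entries of

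$$\hat\Sigma_{CC}(\hat w-w)=(\hat\Sigma-\Sigma)_{Ci}-(\hat\Sigma-\Sigma)_{CC}\,w$$

are at most $2\rho\delta$ in absolute value. Hence $\|\hat w-w\|_1\le J(2/\lambda)(2\rho\delta)=4\rho e$.

The vectors $(1,-w)$ and $(1,-\hat w)$ thus have $\ell_1$ norm at most $4\rho$ and differ by at most $4\rho e$. The population and sample moments are bounded by $M$ and differ by at most $Me$. Each product in (1) is multilinear in $K+1$ copies of $(1,-w)$ and two arrays of moments of $Y$. It is bounded by the product of the $\ell_1$ norms of the vectors and the maximum norms of the arrays. Replacing these $K+3$ arguments by their estimates one at a time gives

$$|\hat\tau_{i.C\to j}-\tau_{i.C\to j}|\le2(K+3)(4\rho)^{K+1}M^2e=\frac{K+3}{8}(4\rho)^{K+3}M\delta<\frac\gamma2.\tag{5}$$

**Ordering.** Suppose $\Omega$ is an initial segment of a topological ordering, and let $i\in\Psi$. Every set $C$ examined so far lies in $\Omega\subseteq\mathrm{nd}(i)$.

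If $i$ has a parent in $\Psi$, that parent was in $\Psi$ in every earlier round. Assumption 5 and (5) then give $T_i>\gamma/2$.

Otherwise consider the round just after the last parent of $i$ entered $\Omega$, or the first round if $i$ has no parents. In that round $\mathcal C$ contained a superset of $\mathrm{pa}(i)$, so $T_i<\gamma/2$ by Theorem 1(1) and (5).

A node of the second kind exists by acyclicity, so the algorithm selects one and the induction continues. □

Assumption 5 asks no more of $\gamma$ than [1] does. There $M_1=M>1$, $\delta_1=\delta$ and $M_2=\rho^2$, and the hypothesis implies $\gamma\ge8M\delta_3$. By equation (30) of [1],

$$\delta_3\ge(J+K)^{(3K+1)/2}K!\,M\rho^{2K}\delta\ge K\,4^{K+2}\rho^{K+3}\delta,$$

which yields our lower bound on $\gamma$.

## 5 Remarks

- **Misprints in [1].** Statement (2) there prints $m_{j.C(K)}$ where its proof and [2] use $\mathbb E(Y_{i.C}^K)$, as in (1). Its Theorem 3 prints ranges for degrees and set sizes that omit some of those the algorithm uses. We take degree at most $K$ and $|C|\le J$, as [2] does. We also follow [2] for the order of the indices in assumption 5, and for the absolute values there and in the scores. Our proof is unchanged if the absolute values are dropped in both places.

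- **The set in Theorem 1(1).** The proof in [1] takes $C=\mathrm{pa}(i)$, which can meet $\mathrm{de}(j)$. This is why we need a second choice of $C$. Allowing $j\in C$, as the statement in [1] does, is necessary. In the chain $j\to k\to i$ the only alternative is $C=\emptyset$, and then $\partial\tau/\partial\mu_i=-\beta_{ik}\beta_{kj}\mathbb E(\epsilon_j^2)$ is generically nonzero.

- **Beyond parental faithfulness.** Let $Y_1=\epsilon_1$, $Y_2=Y_1+\epsilon_2$, $Y_3=Y_2+\epsilon_3$ and $Y_4=Y_1+Y_2-Y_3+\epsilon_4$. For $(i,j,C)=(4,2,\emptyset)$ we have $a_2=0$ but $a_1b_1=1$, so Theorem 2 applies although parental faithfulness fails. The condition $a_vb_v\neq 0$ is the one familiar from the Darmois–Skitovich theorem, which we do not use.

- **Recovering the computation in [1].** Suppose the error moments of order less than $K$ are Gaussian, with variances $\sigma_v^2$, and let $\eta_v$ be the excess of $\mu_v$ over its Gaussian value. For Gaussian errors $Y_j$ has the form $cR+U$ used in Section 2, so $\tau=0$ at $\eta=0$. Hence $\tau=\sum_v\eta_v\,\partial\tau/\partial\mu_v$. For $R=\epsilon_i+\beta_{ij}\epsilon_j$ and $Y_j=\epsilon_j$, equation (4) turns this into
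$$\tau=\beta_{ij}^{K-1}\eta_j\sigma_i^2-\beta_{ij}\eta_i\sigma_j^2,$$
the formula reached in equations (5)–(11) of [1].

## References

[1] *High Dimensional Non-Gaussian DAG Selection.* Manuscript, April 13, 2017.

[2] Y. S. Wang and M. Drton. High-dimensional causal discovery under non-Gaussianity. *Biometrika* 107 (2020), 41–59. arXiv:1803.11273.

[3] G. Mesters, A. Ribot, A. Seigal and P. Zwiernik. Causal discovery under mean independence and linearity. arXiv:2605.04381, 2026.
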